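\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\eps{\varepsilon}
\def\CRd{\mathrm{CR}_{\mathrm{det}}}
\def\CRr{\mathrm{CR}_{\mathrm{rand}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Dimension-Free Competitive Ratios for\\ Smoothed Online Learning with Polyhedral Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smoothed online learning with the Euclidean switching cost and $\alpha$-polyhedral hitting costs that need not be convex. The best known dimension-free competitive ratio is $\max(1,\frac2\alpha)$, attained by playing the minimizer of each hitting cost. Whether it can be improved for $\alpha<1$ has been open.

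We improve it and determine the optimal leading constant as $\alpha\to0$. For deterministic algorithms, the optimal ratio is $(c_*+o(1))/\alpha$, where $c_*\approx1.1745$ is defined by an explicit recurrence. For randomized algorithms and every $\alpha<2$, the optimal ratio lies between $\frac1\alpha+\frac12$ and $\frac1\alpha+1$. We also give a simple deterministic algorithm with ratio $\sqrt2(1+\frac1\alpha)$, and prove that $\frac2\alpha$ remains the optimal deterministic ratio for $2\sqrt2-2\le\alpha\le1$.
\end{abstract}

\section{Introduction}
Smoothed online learning (SOL) models sequential decisions that are costly to change. In round $t$, the learner sees a nonnegative hitting cost $f_t$ on a domain $\X\subseteq\R^d$ and then picks $x_t\in\X$. Starting from a given point $x_0$, it pays
\[
\cost(x)=\sum_{t=1}^T\big(f_t(x_t)+\|x_t-x_{t-1}\|\big),
\]
where $\|\cdot\|$ is the Euclidean norm. An algorithm is $C$-competitive if $\cost(x)\le C\cost(u)$ on every instance and for every comparator sequence $u_0,\dots,u_T\in\X$ with $u_0=x_0$. For a randomized algorithm, the left side is an expectation and the instance is fixed in advance.

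\citet[Theorem 1]{Z21} prove that the \emph{naive} algorithm, which plays the minimizer of $f_t$, is $\max(1,\frac2\alpha)$-competitive for $\alpha$-polyhedral hitting costs. Their theorem needs no convexity and does not depend on $d$. The extended version of their paper \citep{Z26} shows that the bound is optimal for deterministic algorithms when $\alpha\ge1$. It also shows that minimizing $f_t(x)+\gamma\|x-x_{t-1}\|$ does no better for any fixed $\gamma$, and it leaves the range $0<\alpha<1$ open.

We work in the same generality and obtain the following results.
\begin{itemize}
\item For every $\eps>0$, a deterministic algorithm has ratio $\frac{c_*+\eps}{\alpha}+K_\eps$, where $c_*\approx1.1745$ and $K_\eps$ depends only on $\eps$. No dimension-free deterministic ratio is below $\frac{c_*}{\alpha}$.
\item A randomized algorithm has ratio at most $\frac1\alpha+1$ for $\alpha<2$. No dimension-free randomized ratio is below $\frac1\alpha+\frac12$.
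\item A simple deterministic algorithm has ratio $\sqrt2(1+\frac1\alpha)$, which beats $\frac2\alpha$ for $\alpha<\sqrt2-1$. Some restriction on $\alpha$ is necessary, because the naive algorithm is still optimal for $\alpha\ge2\sqrt2-2$.
\end{itemize}

\section{Related Work}
We first review bounds for polyhedral costs, and then the sources of our techniques.

\subsection{Smoothed Online Learning}
\citet{CGW18} obtain the ratio $3+\frac8\alpha$ for convex polyhedral costs by online balanced descent. For the convex Euclidean case, \citet{CHW22} report an $O(\alpha^{-1/2})$ bound due to Y.~Lin. Our lower bounds show that this rate is impossible without convexity. For nonconvex costs, \citet{LGW20} prove the ratio $1+\frac2\alpha$ for the naive algorithm, which \citet{Z21} sharpen. \citet{RCMW23} study nonconvex polyhedral costs with untrusted predictions, and \citet{H26} find optimal ratios for convex costs with quadratic growth. Table~\ref{tab} collects the bounds that do not assume convexity.

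\begin{table}[t]
\centering
\caption{Dimension-free ratios for $\alpha$-polyhedral costs without convexity.}\label{tab}
\begin{tabular}{lll}
\toprule
Source & Upper bound & Lower bound\\
\midrule
\citet{LGW20} & $1+2/\alpha$ & \\
\citet{Z21,Z26} & $\max(1,2/\alpha)$ & matching, for $\alpha\ge1$ (deterministic)\\
Deterministic (Theorems \ref{thm:main}, \ref{thm:lower}) & $(c_*+\eps)/\alpha+K_\eps$ & $c_*/\alpha$\\
Deterministic (Theorems \ref{thm:explicit}, \ref{thm:lower}) & $\sqrt2(1+1/\alpha)$ & $2/\alpha$, for $2\sqrt2-2\le\alpha\le1$\\
Randomized, $\alpha<2$ (Theorems \ref{thm:explicit}, \ref{thm:randlower}) & $1/\alpha+1$ & $1/\alpha+1/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Task Systems and Expert Advice}
Nonconvex SOL is a metrical task system. Our lower bounds follow \citet{BLS92} in forbidding the learner's current position. We turn a randomized move into a deterministic one through a potential function, as in \citet{BBKTW94}.

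Our main algorithm runs Hedge \citep{FS97} over experts that guess information about the comparator, in the spirit of \citet{BPS09}. The guesses form a net of a top eigenspace, as in subspace enumeration \citep{ABS10}.

Our explicit algorithms take regularized steps on probability measures, an established method for task systems \citep{ABBS10,BCLL19}. The regularizer is the energy distance \citep{SR13}. Returning to the minimizer periodically, with a random phase, is an idea of \citet{LGW20}, who use it with predictions.

\section{Competitive Ratio}
\subsection{Polyhedral Functions}
\begin{definition}
A hitting cost $f_t$ with minimizer $v_t$ is $\alpha$-polyhedral if $f_t(x)\ge f_t(v_t)+\alpha\|x-v_t\|$ for all $x\in\X$.
\end{definition}
All hitting costs below are nonnegative and $\alpha$-polyhedral. Let $\CRd(\alpha)$ and $\CRr(\alpha)$ be the suprema over $d$ of the optimal deterministic and randomized ratios in $\R^d$.

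So that minima are attained, we take $\X$ closed and $f_t$ lower semicontinuous, allowing the value $+\infty$ away from $v_t$. Removing this convention costs only a factor $1+\eps$. Run the algorithm on the lower semicontinuous envelopes $\bar f_t$ over the closure of $\X$, and replace each decision $x$ by some $x'\in\X$ with $f_t(x')+2\|x'-x\|\le(1+\eps)\bar f_t(x)$. If $\bar f_t(x)=0$, then $x=v_t$ needs no replacement. In particular, Theorem~\ref{thm:main} holds without the convention.

\subsection{The Optimal Deterministic Constant}
The next lemma defines the constant $c_*$. The numbers $s_k$ describe the adversary's strategy, and the numbers $\theta_k$ describe the learner's.

\begin{lemma}\label{lem:const}
Let $\lambda_0=1+\sqrt2$. There are $c_*\in[1.165,1.187]$, $\lambda_1\in[1.84,1.9]$ and $\lambda_2,\lambda_3,\ldots\in[1.9,2.05]$ such that, with
\[
m_k=\tfrac12(\lambda_k+\lambda_k^{-1}),\qquad s_k=\tfrac12(\lambda_k-\lambda_k^{-1}),\qquad \sigma_k=s_k/m_k,
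\]
we have
\begin{equation}\label{eq:rec}
c_*m_1=\sqrt2,\qquad \lambda_{k+1}=\lambda_k^{-1}+c_*m_{k+2}\quad(k\ge0).
\end{equation}
Moreover, $\sigma_k\in[0.54,0.62]$ for $k\ge1$, and there are $\theta_0,\theta_1,\ldots\in[0.3,0.5]$ with $\theta_0\le0.4$ and
\begin{equation}\label{eq:theta}
\theta_k(1+\theta_{k+1})=\big(c_*-\theta_k(1-\theta_{k+1})\big)\sigma_{k+1}\quad(k\ge0).
\end{equation}
\end{lemma}
Fix such numbers, and note that $m_k^2=1+s_k^2$, $s_0=1$ and $m_0=\sqrt2$. Solving \eqref{eq:rec} numerically gives $c_*\approx1.1745$. The proofs use only the enclosures in the lemma.

\paragraph{Inner game}
The algorithm calls a strategy for the following game, which lasts at most $w$ rounds. In round $t$, the adversary reveals a point $v_t\in\R^d$ and a compact, possibly empty set $K_t\subseteq K_{t-1}$, where $K_0$ is the unit ball. The learner picks $y_t\in K_t\cup\{v_t\}$. Its cost after $T$ rounds is the length of the closed tour,
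\[
L_T=\|y_1\|+\sum_{t=2}^T\|y_t-y_{t-1}\|+\|y_T\|.
\]
Given $\eps\in(0,1)$, we take $w$ and the strategy from Lemma~\ref{lem:inner} below.

\paragraph{Outer algorithm}
The algorithm picks virtual points $y_t\in\R^d$, with $y_0=x_0$. It plays a point $x_t$ that attains the minimum defining $g_t(y_t)$, where
\[
g_t(y)=\min_{x\in\X}\big\{f_t(x)-f_t(v_t)+2\|x-y\|\big\}.
\]
The function $g_t$ is nonnegative and Lipschitz, and $g_t(v_t)=0$.

Time is cut into blocks of $w$ rounds. Block $j$ has an anchor $o_j$, where $o_1=x_0$ and $o_{j+1}$ is the average of the minimizers in block $j$. Let $S_t$ be the sum of $\|v_\tau-o_j\|$ over the rounds $\tau\le t$ of the current block $j$. While $S_t=0$, set $y_t=v_t=o_j$.

For each $S\in\{2^i:i\in\mathbb Z\}$, the rounds of the block with $S/2<S_t\le S$ form a \emph{stage}. In this stage, set $R=S/(\eps w)$ and
\[
K_t=\big\{y:\ \|y-o_j\|\le R,\ \ g_\tau(y)\le\eps^2R\text{ for all rounds }\tau\le t\text{ of the stage}\big\}.
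\]
The points $y_t$ come from a fresh copy of the inner strategy, translated by $o_j$ and scaled by $R$.

\begin{thm}\label{thm:main}
For every $\eps>0$, there are a constant $K_\eps$ and a deterministic algorithm such that, for all $d$, $\X$ and $\alpha>0$, and every comparator sequence $u$,
\[
\cost(x)\le\Big(\frac{c_*+\eps}{\alpha}+K_\eps\Big)\cost(u).
\]
\end{thm}

\begin{thm}\label{thm:lower}
For every $\alpha>0$, we have $\CRd(\alpha)\ge c_*/\alpha$. For $2\sqrt2-2\le\alpha\le1$, we have $\CRd(\alpha)=2/\alpha$.
\end{thm}

\noindent\textbf{Remark:} Together the theorems give
\[
\lim_{\alpha\to0}\alpha\,\CRd(\alpha)=c_*,
\]
so the constant in Lemma~\ref{lem:const} is unique. The algorithm does not need to know $\alpha$. The constant $K_\eps$ is very large, and we make no claim of computational efficiency.

\subsection{Explicit Bounds and Randomization}
For probability measures $\mu,\nu$ with finite first moments, let
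\[
\mathcal E(\mu,\nu)=\E\|Y-Z\|-\tfrac12\E\|Y-Y'\|-\tfrac12\E\|Z-Z'\|,
\]
where $Y,Y'\sim\mu$ and $Z,Z'\sim\nu$ are independent. Let $\mu_0$ be the point mass at $x_0$. Among such measures on $\X$, choose
\begin{equation}\label{eq:prox}
\mu_t\in\argmin_\mu\ \big\{\E_{Y\sim\mu}f_t(Y)+\mathcal E(\mu,\mu_{t-1})\big\}.
\end{equation}
We turn $\mu_t$ into a decision in two ways. The \emph{deterministic rule} plays
\begin{equation}\label{eq:round}
x_t\in\argmin_{x\in\X}\ \big\{f_t(x)+\|x-x_{t-1}\|+\sqrt2(1+\alpha)\,\E_{Y\sim\mu_t}\|x-Y\|\big\}.
\end{equation}
The \emph{randomized rule} tosses one fair coin to select the odd or the even rounds. It plays $v_t$ in the selected rounds, and a sample from $\mu_t$ in the others.

\begin{thm}\label{thm:explicit}
The deterministic rule is $\sqrt2(1+\frac1\alpha)$-competitive. For $\alpha<2$, the randomized rule is $(\frac1\alpha+\frac12+\frac1{2+\alpha})$-competitive.
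\end{thm}

\begin{thm}\label{thm:randlower}
For $0<\alpha<2$, we have $\CRr(\alpha)\ge\frac1\alpha+\frac12$.
\end{thm}

\noindent\textbf{Remark:} The randomized rule beats $\frac2\alpha$ for all $\alpha\le1$, and its ratio is within an additive $\frac12$ of the optimum. Since $c_*>1$, it beats every deterministic dimension-free guarantee when $\alpha$ is small.

\section{Analysis}
This section proves the theorems. The lemmas are proved in the appendices.

\subsection{Proof of Theorem~\ref{thm:main}}
We use the following guarantee for the inner game.

\begin{lemma}\label{lem:inner}
For every $\eps\in(0,1)$, there are an integer $w\ge1/\eps$, independent of $d$, and a deterministic strategy such that, for all $T\le w$,
\begin{align}
L_T&\le c_*\sum_{t=1}^T\|u-v_t\|+\eps^2w\qquad\text{for every }u\in K_T,\label{eq:in1}\\
L_T&\le\sum_{t=1}^T\big(c_*+2\|v_t\|\big)+\eps^2w\qquad\text{even if }K_T=\emptyset.\label{eq:in2}
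\end{align}
\end{lemma}

By the triangle inequality and the choice of $x_t$,
\begin{equation}\label{eq:virtual}
\cost(x)\le\sum_{t=1}^T\big(f_t(v_t)+g_t(y_t)+\|y_t-y_{t-1}\|\big).
\end{equation}
We bound the virtual movement by routing it through the anchor at the start and end of every stage.

Let $C_j$ be the comparator's cost in block $j$, and put
\[
Q_0=0,\qquad Q_j=\sum_{t\in\text{block }j}\|u_t-v_t\|+wC_j.
\]
Polyhedrality gives $\sum_jQ_j\le(\frac1\alpha+w)\cost(u)$.

Fix a block $j$, and let $\bar u$ be the comparator's position just before it. The comparator travels at most $C_j$ in this block and at most $C_{j-1}$ in the previous one. Therefore
\[
\sum_{t\in\text{block }j}\|\bar u-v_t\|\le Q_j,\qquad w\|\bar u-o_j\|\le Q_{j-1},\qquad S_t\le Q_j+Q_{j-1}.
\]

Consider a stage with parameters $S$ and $R$. In the list below, sums run over its rounds. Let $V$ be $\sum_tg_t(y_t)$ plus the length of the stage's closed tour from $o_j$. Both $\sum_tg_t(y_t)$ and the scaled error term of Lemma~\ref{lem:inner} are at most $\eps^2wR=\eps S$. There are three cases.
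\begin{enumerate}
\item The point $\bar u$ belongs to the last set $K_t$ of the stage. Then \eqref{eq:in1} gives
\[
V\le c_*\sum_t\|\bar u-v_t\|+2\eps S.
\]
\item We have $\|\bar u-o_j\|>R$. Then $S=\eps wR<\eps Q_{j-1}$. Also $R\le\|\bar u-v_t\|+\|v_t-o_j\|$, so \eqref{eq:in2} gives
\[
V\le\sum_t\big(c_*R+2\|v_t-o_j\|\big)+2\eps S\le c_*\sum_t\|\bar u-v_t\|+4S+2\eps S.
\]
\item We have $g_\tau(\bar u)>\eps^2R$ in some round $\tau$ of the stage. Since $g_\tau(\bar u)\le f_\tau(u_\tau)+2\|u_\tau-\bar u\|\le2C_j$, it follows that $R<2C_j/\eps^2$. From \eqref{eq:in2} and $S\le wR$, we get $V\le4wR+2\eps S$.
\end{enumerate}

Within a block, the values of $S$ are distinct powers of two, so any collection of them sums to at most twice its largest member. Hence the terms $2\eps S$ sum to at most $8\eps(Q_j+Q_{j-1})$. The terms $4S$ of the second case sum to at most $8\eps Q_{j-1}$. The terms $4wR$ of the third case sum to at most $16wC_j/\eps^2$. Moving to the next anchor costs
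\[
\|o_{j+1}-o_j\|\le(Q_j+Q_{j-1})/w\le\eps(Q_j+Q_{j-1}).
\]
Summing over the blocks in \eqref{eq:virtual}, and using $\sum_tf_t(v_t)\le\cost(u)$, we obtain
\begin{align*}
\cost(x)&\le(c_*+26\eps)\sum_jQ_j+\Big(1+\frac{16w}{\eps^2}\Big)\cost(u)\\
&\le\Big(\frac{c_*+26\eps}{\alpha}+(c_*+26\eps)w+1+\frac{16w}{\eps^2}\Big)\cost(u).
\end{align*}
As $w$ depends only on $\eps$, rescaling $\eps$ proves the theorem.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
Let $\X=\R^d$. To \emph{offer} a finite set $F$ with minimizer $v\in F$ means to present the $\alpha$-polyhedral function
\[
f(x)=\alpha\|x-v\|+\Lambda\cdot\mathbf 1[x\notin F].
\]
If the learner leaves the offered set, we end the game. The comparators below never pay $\Lambda$, so for a given horizon a large $\Lambda$ makes the ratio as large as we wish in that event. We may therefore assume that the learner stays in the offered sets.

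\paragraph{The bound $c_*/\alpha$.}
Let $d=T+2$, and call the basis vectors $e_1,\dots,e_d$ vertices. Start at $x_0=e_1$. We maintain that the learner is at $(-1)^ks_ke$, where $e$ is the last vertex it visited and $k\ge0$ is the number of rounds since that visit.

In this state, set $v=(-1)^{k+1}s_{k+1}e$. Offer $v$ together with all unvisited vertices, with minimizer $v$. The learner has two choices. It can move to $v$, travelling $s_k+s_{k+1}$ and entering state $k+1$. Or it can move to an unvisited vertex, travelling $m_k$ and entering state $0$.

Put $\psi_k=m_k-c_*m_{k+1}$, so that $\psi_0=0$ and $|\psi_k|\le1$. Since $\lambda_k^{\pm1}=m_k\pm s_k$, the recurrence \eqref{eq:rec} gives
\[
s_k+s_{k+1}=c_*m_{k+1}+\psi_k-\psi_{k+1},\qquad m_k=c_*m_{k+1}+\psi_k-\psi_0.
\]
Let $k_t$ be the state before round $t$, and let $W=\sum_{t=1}^Tm_{k_t+1}\ge T$. Whatever the learner does, it pays at least $c_*W-1$.

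Some vertex is never visited, and its distance to $v_t$ is $m_{k_t+1}$. A comparator that moves there in the first round pays $\sqrt2+\alpha W$. Letting $T\to\infty$ proves the bound.

\paragraph{The range $2\sqrt2-2\le\alpha\le1$.}
The upper bound is Theorem~1 of \citet{Z21}. For the lower bound, let $d=1$, $x_0=0$ and $b=\frac2\alpha-1\in[1,\sqrt2]$. First offer $\{0,1\}$ with minimizer $1$. If the learner moves, offer $\{0\}$ and stop. It has then paid $2$, while staying at $0$ costs $\alpha$.

Otherwise, repeatedly offer $\{0,b\}$, with the minimizer at the point the learner does not occupy. If the learner always moves, its ratio to the comparator fixed at $0$ tends to $\frac2\alpha$. If it first stays put after $n$ moves, offer only the current minimizer in one last round. Its total cost is $\alpha+nb+\alpha b+b=2+(n+1)b$.

If $n$ is odd, the comparator fixed at $0$ pays $\frac\alpha2(2+(n+1)b)$. If $n$ is even, the comparator $1,b,b,\dots$ pays $b+\frac{n}{2}\alpha b=\frac\alpha2(b^2+(n+1)b)$. Since $b^2\le2$, the ratio is at least $\frac2\alpha$ in both cases.

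\subsection{Proof of Theorem~\ref{thm:explicit}}
By a theorem of \citet{S38}, there is a map $\Psi$ from $\R^d$ into a Hilbert space with $\Psi(0)=0$ and $\|\Psi(x)-\Psi(y)\|^2=\|x-y\|$. Let $z_\mu=\E_{Y\sim\mu}\Psi(Y)$, and define
\[
z_t=z_{\mu_t},\quad \phi_t(x)=\|\Psi(x)-z_t\|^2,\quad R_t=\E_{\mu_t}\phi_t,\quad H_t=\E_{\mu_t}f_t,\quad M_t=\|z_t-z_{t-1}\|^2.
\]
Expanding squares gives $\mathcal E(\mu,\nu)=\|z_\mu-z_\nu\|^2$ and
\begin{equation}\label{eq:bv}
\E_{Y\sim\mu_t}\|Y-x\|=\phi_t(x)+R_t.
\end{equation}
In particular, $\phi_t$ is $1$-Lipschitz. Polyhedrality gives
\begin{equation}\label{eq:poly}
\phi_t(v_t)+R_t\le\big(H_t-f_t(v_t)\big)/\alpha.
\end{equation}

\begin{lemma}\label{lem:prox}
The minimum in \eqref{eq:prox} is attained, and $\sum_{t=1}^T(H_t+M_t)\le\cost(u)$.
\end{lemma}

\paragraph{The deterministic rule.}
Let $\gamma=\sqrt2(1+\alpha)$ and $\theta=\sqrt2-1$. Compare $x_t$ in \eqref{eq:round} with a random point that equals $v_t$ with probability $\theta$ and is drawn from $\mu_t$ otherwise. Using \eqref{eq:bv} and $\|v_t-x_{t-1}\|\le2\phi_t(v_t)+2\phi_t(x_{t-1})$, we get
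\begin{align*}
&f_t(x_t)+\|x_t-x_{t-1}\|+\gamma\phi_t(x_t)\\
&\quad\le\sqrt2\,\phi_t(x_{t-1})+\theta f_t(v_t)+(1-\theta)H_t+\theta(2+\gamma)\phi_t(v_t)+(1-\theta)(1+\gamma)R_t.
\end{align*}
Here $\theta(2+\gamma)=\sqrt2(1+\theta\alpha)\le\sqrt2(1+(1-\theta)\alpha)=(1-\theta)(1+\gamma)$. Applying \eqref{eq:poly} leaves $f_t(v_t)$ with a negative coefficient. Since $(1+\sqrt2)(1-\theta)=\sqrt2$, the right side is at most $\sqrt2\,\phi_t(x_{t-1})+\sqrt2(1+\frac1\alpha)H_t$. Young's inequality gives
\[
\sqrt2\,\phi_t(x_{t-1})\le\gamma\phi_{t-1}(x_{t-1})+\sqrt2\big(1+\tfrac1\alpha\big)M_t.
\]
Now sum over $t$, and use $\phi_0(x_0)=0$ and Lemma~\ref{lem:prox}.

\paragraph{The randomized rule.}
Set $v_0=x_0$. By \eqref{eq:bv}, the expected switching cost in round $t$ is
\begin{align*}
&\tfrac12\big(\phi_t(v_{t-1})+R_t+\phi_{t-1}(v_t)+R_{t-1}\big)\\
&\quad=\tfrac12\big(\phi_t(v_t)+R_t+\phi_{t-1}(v_{t-1})+R_{t-1}\big)+\big\langle z_t-z_{t-1},\Psi(v_t)-\Psi(v_{t-1})\big\rangle.
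\end{align*}
With $\beta=\frac1\alpha+\frac12$, the inner product is at most $\beta M_t+\|v_t-v_{t-1}\|/(4\beta)$. The expected hitting cost is $\frac12(H_t+f_t(v_t))$. Summing, and using \eqref{eq:poly} and $\alpha<2$, we obtain
\[
\E\cost(x)\le\beta\sum_{t=1}^T(H_t+M_t)+\frac1{4\beta}\sum_{t=1}^T\|v_t-v_{t-1}\|.
\]
The last sum is the movement of the naive algorithm, so it is at most $\frac2\alpha\cost(u)$ by \citet[Theorem 1]{Z21}. Lemma~\ref{lem:prox} now gives the ratio $\beta+\frac1{2\alpha\beta}=\frac1\alpha+\frac12+\frac1{2+\alpha}$.

\subsection{Proof of Theorem~\ref{thm:randlower}}
Let $a=\alpha/2$, $s=(1+a)/2$ and $r=\sqrt{1-s^2}$. Then $2r^2=(3+a)(1-a)/2\ge(1-a)^2$. Take orthonormal vectors $e_0,e_1,\dots,e_{n^T}$. Let $I_0=\{1,\dots,n^T\}$, and let $I_t$ be a uniformly random subset of $I_{t-1}$ of size $n^{T-t}$.

Put $v_t=(-1)^tse_0$ and $x_0=v_0$. In round $t$, offer the minimizer $v_t$ together with the vertices $re_i$, $i\in I_t$, as in Section~\ref{sec:lower} with $\Lambda=2T$. The comparator that moves at once to the vertex indexed by $I_T$ pays $1+\alpha T$.

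Fix a deterministic learner. If it ever leaves the offered set, it pays at least $2T\ge(1+a)T$. With probability at least $1-T/n$, no offered vertex that it occupies is offered again in the next round. On this event, if it stays in the offered sets, a round costs
\begin{itemize}
\item $2s=1+a$ from minimizer to minimizer;
\item $\sqrt2\,r+2a\ge1+a$ from vertex to vertex;
\item $1+2a$ from minimizer to vertex;
\item $1$ from vertex to minimizer.
\end{itemize}
There are at least as many rounds of the third kind as of the fourth. Hence the expected cost is at least $(1-T/n)(1+a)T$. By averaging, every randomized learner has at least this expected cost on some fixed instance. Let $n\to\infty$ and then $T\to\infty$.

\section{Conclusion and Future Work}
For nonconvex $\alpha$-polyhedral costs, the optimal dimension-free ratio is $(c_*+o(1))/\alpha$ for deterministic algorithms and $\frac1\alpha+\Theta(1)$ for randomized algorithms. Thus, for small $\alpha$, the learner does gain from taking the switching cost into account. Several questions remain.
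\begin{enumerate}
\item We have not determined $\CRd(\alpha)$ exactly for $\alpha<2\sqrt2-2$. Is it $c_*/\alpha+O(1)$? Where between $\sqrt2-1$ and $2\sqrt2-2$ does the naive algorithm cease to be optimal?
\item What is the additive constant in $\CRr(\alpha)$ as $\alpha\to0$?
\item What are the corresponding constants for nonconvex costs with quadratic growth and the squared switching cost?
\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem:const}}
By the Schauder--Tychonoff theorem, a continuous self-map of a countable product of compact intervals has a fixed point. We apply this twice. Write $m(\lambda)=(\lambda+\lambda^{-1})/2$.

Given $(\lambda_k)_{k\ge2}$ with entries in $[1.9,2.05]$, define $\lambda_1\in[1.84,1.9]$ by
\[
m(\lambda_1)\,(\lambda_1-\lambda_0^{-1})=\sqrt2\,m(\lambda_2).
\]
The left side is strictly increasing, is below $1.70$ at $1.84$, and is above $1.80$ at $1.9$. The right side lies in $[1.71,1.80]$. Thus $\lambda_1$ is well defined and continuous in $\lambda_2$.

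Put $c_*=\sqrt2/m(\lambda_1)\in[1.165,1.187]$, and set $\lambda_k'=\lambda_{k-1}^{-1}+c_*m(\lambda_{k+1})$ for $k\ge2$. Since $m(\lambda_1)\le m(\lambda_{k+1})\le1.269$,
\[
1.9<\frac1{2.05}+\sqrt2\le\lambda_k'\le\frac1{1.84}+1.187\cdot1.269<2.05.
\]
A fixed point of $\lambda\mapsto\lambda'$ satisfies \eqref{eq:rec}. The formula $\sigma_k=(\lambda_k^2-1)/(\lambda_k^2+1)$ gives $\sigma_k\in[0.54,0.62]$ for $k\ge1$, and $\sigma_1\le0.567$.

Equation \eqref{eq:theta} is equivalent to
\[
\theta_k=\frac{c_*\sigma_{k+1}}{1+\sigma_{k+1}+(1-\sigma_{k+1})\theta_{k+1}}.
\]
For $\theta_{k+1}\in[0.3,0.5]$, the right side lies between $1.165\cdot0.54/2>0.3$ and $1.187\cdot0.62/1.62<0.5$. So a solution exists. It satisfies $\theta_0\le1.187\cdot0.567/(1.3+0.7\cdot0.567)<0.4$.

\section{Proof of Lemma~\ref{lem:inner}}
We reduce the inner game to the case in which $K_t$ always supports distributions with approximately prescribed means $a_i$ and variances $r_i^2$.

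\begin{lemma}\label{lem:static}
Let $p$ be a probability vector on $\{1,\dots,N\}$, and let $a_i\in\R^d$ and $r_i\ge0$ satisfy $\|a_i\|^2+r_i^2\le1$. Put
\[
D_i(x)=\sqrt{\|x-a_i\|^2+r_i^2},\qquad \bar D(x)=\sum_ip_iD_i(x).
\]
Let $\delta\ge0$. Suppose that for every $t$ and $i$ there is a finitely supported random point $Y_{t,i}\in K_t$ with
\begin{equation}\label{eq:type}
\big(\E\|Y_{t,i}-x\|^2\big)^{1/2}\le D_i(x)+\delta\qquad\text{for all }x\in\R^d.
\end{equation}
Then a deterministic strategy achieves $L_T\le c_*\sum_{t=1}^T\bar D(v_t)+2\delta T+20$ for all $T$.
\end{lemma}

Once $K_t$ is empty, our strategy plays $v_t$. Then \eqref{eq:in2} follows from \eqref{eq:in1}. Indeed, apply \eqref{eq:in1} at the last round with a nonempty set and use $\|u-v_t\|\le1+\|v_t\|$. Each later round adds at most $2\|v_t\|$ to the tour. It remains to prove \eqref{eq:in1}.

\paragraph{Lifting.}
Let $\hat y=(y,\|y\|^2)\in\R^{d+1}$, and let $Z_t$ be the convex hull of $\{\hat y:y\in K_t\}$. These sets are compact and nested. Points of $Z_0$ have squared norm at most $2$, and its squared diameter is at most $5$. For $\zeta=(a,h)\in Z_0$, put $r^2=h-\|a\|^2\ge0$ and
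\[
D_\zeta(x)=\sqrt{\|x\|^2-2\langle a,x\rangle+h}=\sqrt{\|x-a\|^2+r^2}.
\]
Since $\|a\|^2+r^2\le1$, we have $|D_\zeta(x)-\|x\||\le1$. If $\zeta=\E\hat Y$, then $D_\zeta(x)^2=\E\|Y-x\|^2$.

Let $n(x)$ be the unit vector in the direction $(-2x,1)$. For $\zeta,\zeta'\in Z_0$,
\begin{equation}\label{eq:holder}
|D_\zeta(x)-D_{\zeta'}(x)|^2\le3\,|\langle\zeta-\zeta',n(x)\rangle|.
\end{equation}
To see this, let $D$ be the smaller of the two values and let $\Delta\in[0,2]$ be their gap. Then
\[
\Delta(\Delta+2D)\le|\langle\zeta-\zeta',n(x)\rangle|\,(1+2\|x\|)\le|\langle\zeta-\zeta',n(x)\rangle|\,(3+2D),
\]
and $(\Delta+2D)/(3+2D)\ge\Delta/3$.

\paragraph{Experts.}
Let $\eta=(\eps^2/20)^2$, $M=\lceil7/\eta^2\rceil$ and $J=\lceil M/\eta^2\rceil$. Let $w=J\ell^2$, where the integer $\ell$ is chosen last. Cut the game into $J$ windows of $\ell^2$ rounds. After window $j$, compute
\[
\Sigma_j=\ell^{-2}\sum_{t\in\text{window }j}n(v_t)n(v_t)^\top.
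\]
Let $E_j$ be the span of all eigenvectors of $\Sigma_1,\dots,\Sigma_j$ with eigenvalue above $\eta^2$. Let $P_j$ be the orthogonal projection onto $E_j$, with $P_0=0$. Each $\Sigma_j$ has trace at most $1$, so
\[
\dim E_j\le JM,\qquad \Sigma_j\preceq P_j+\eta^2I.
\]
Maintain an orthonormal basis $b_1,b_2,\dots$ of $E_j$, extending it after each window.

The experts are the points $\omega$ of a fixed finite $\eta$-net of the ball of radius $\sqrt2$ in $\R^{JM}$. Their number $N$ depends on $\eps$, but not on $d$ or $\ell$. For $t$ in window $j$, define
\[
Z_t^\omega=\Big\{\zeta\in Z_t:\ \sum_{i\le\dim E_{j-1}}\big(\langle\zeta,b_i\rangle-\omega_i\big)^2\le\eta^2\Big\}.
\]
These compact convex sets decrease with $t$. The \emph{target} of expert $\omega$ is $Z_t^\omega$ while that set is nonempty, and $Z_t$ afterwards. The expert holds a point $\zeta_t^\omega\in Z_0$, initially $0$. In round $t$, it projects this point onto the target if their distance exceeds $\eta$, and otherwise keeps it.

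A projection reduces the squared distance to every point of the target by more than $\eta^2$. Within each of the two regimes, the targets are nested. Hence an expert changes its point at most $2/\eta^2+5/\eta^2\le M$ times.

\paragraph{One expert is accurate.}
Fix $T\le w$ and $u\in K_T$. If the last window is incomplete, define its $\Sigma_j$ and $P_j$ from the rounds up to $T$. Choose $\omega$ within $\eta$ of the vector $(\langle\hat u,b_i\rangle)_i$, padded with zeros. Then $\hat u\in Z_t^\omega$ for all $t\le T$. So $\xi_t=\zeta_t^\omega-\hat u$ satisfies $\|\xi_t\|^2\le5$, and $\|P_{j-1}\xi_t\|\le3\eta$ for $t$ in window $j$.

The sequence $\xi_t$ consists of at most $M+1$ constant runs. Intersecting the runs with the windows gives at most $J+M$ pieces. On a piece in window $j$ with value $\xi$,
\[
\sum_{t\in\text{piece}}\langle\xi,n(v_t)\rangle^2\le\ell^2\,\xi^\top\Sigma_j\xi\le\ell^2\big(14\eta^2+\|(P_j-P_{j-1})\xi\|^2\big).
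\]
The projections $P_j-P_{j-1}$ are mutually orthogonal, so their terms sum to at most $5$ over each run. Using $M\le\eta^2J$, we obtain
\[
\sum_{t=1}^T\langle\xi_t,n(v_t)\rangle^2\le\ell^2\big(14\eta^2(J+M)+5(M+1)\big)\le38\eta^2w.
\]
By \eqref{eq:holder} and H\"older's inequality,
\begin{equation}\label{eq:good}
\sum_{t=1}^T\big|D_{\zeta_t^\omega}(v_t)-\|u-v_t\|\big|\le w^{3/4}(342\eta^2w)^{1/4}\le5\sqrt\eta\,w.
\end{equation}

\paragraph{Combining the experts.}
With $N$ experts, at most $k$ updates and losses in $[-\ell,\ell]$, Hedge tuned for $k$ has regret at most $\ell\sqrt{2k\ln N}$ at all times \citep[Theorem 2.2]{CL06}. Update it once every $\ell$ rounds, so that $k=J\ell$. The loss of expert $\omega$ is the sum of $D_{\zeta_t^\omega}(v_t)-\|v_t\|$ over those rounds. By \eqref{eq:good}, the resulting weights $p_t$ satisfy
\[
\sum_{t=1}^T\sum_\omega p_t(\omega)D_{\zeta_t^\omega}(v_t)\le\sum_{t=1}^T\|u-v_t\|+5\sqrt\eta\,w+\ell\sqrt{2J\ell\ln N}.
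\]

Start a fresh copy of the strategy of Lemma~\ref{lem:static} in round $1$, and again whenever the weights or some expert's point change. At most $J\ell+NM$ copies are used. Each $\zeta_t^\omega$ is within $\eta$ of a point of $Z_t$, and that point equals $\E\hat Y$ for a finitely supported $Y\in K_t$. By \eqref{eq:holder}, condition \eqref{eq:type} holds with $\delta=\sqrt{3\eta}$.

The whole tour is no longer than the sum of the closed tours of the copies. Since $5c_*+2\sqrt3<10$,
\[
L_T\le c_*\sum_{t=1}^T\|u-v_t\|+10\sqrt\eta\,w+c_*\ell\sqrt{2J\ell\ln N}+20(J\ell+NM).
\]
The second term equals $\eps^2w/2$. The last two are $o(w)$ as $\ell\to\infty$, so a large enough $\ell$ gives \eqref{eq:in1} and $w\ge1/\eps$.

\section{Proof of Lemma~\ref{lem:static}}
Write $y^\circ=y/\|y\|$, with $0^\circ=0$. The following inequality lets us treat an arbitrary mixture as if it were the single simplex of Section~\ref{sec:lower}.

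\begin{lemma}\label{lem:geo}
Let $A\in[0.53,0.62]$ and $B=\sqrt{1-A^2}$. For $v,a\in\R^d$, $r\ge0$ and $\rho=\sqrt{\|a\|^2+r^2}$,
\[
A\|v\|+B\,\frac{2r+\rho}{3}\le\sqrt{\|v-a\|^2+r^2}+\sqrt{2AB\|v\|(\rho-r)}\;\langle v^\circ,a^\circ\rangle.
\]
\end{lemma}

\paragraph{The center.}
Consider the function
\[
z\mapsto\sum_ip_i\int_0^{\|a_i-z\|}\Big(\sqrt{\tau^2+r_i^2}-r_i\Big)^{1/2}d\tau.
\]
It is differentiable, because each integrand is continuous and vanishes at $0$. Projecting $z$ onto the unit ball does not increase it. So it has a global minimizer $z$ with $\|z\|\le1$, at which
\begin{equation}\label{eq:center}
\sum_ip_i\sqrt{D_i(z)-r_i}\;(a_i-z)^\circ=0.
\end{equation}
Define
\[
q_i=\theta_0D_i(z)+\sqrt2(1-\theta_0)r_i,\qquad \bar q=\sum_ip_iq_i,\qquad R=\frac{\bar q}{\theta_0+\sqrt2(1-\theta_0)}.
\]
Since $\theta_0\le0.4$ and $r_i\le D_i(z)$, we have $R\le\sum_ip_i(2r_i+D_i(z))/3$.

Apply Lemma~\ref{lem:geo} to $v-z$, $a_i-z$ and $r_i$, with $A=\sigma_k$ and $B=1/m_k$, and average over $i$. By \eqref{eq:center} the inner products cancel, which leaves
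\begin{equation}\label{eq:tangent}
\sigma_k\|v-z\|+R/m_k\le\bar D(v)\qquad\text{for all }v\in\R^d\text{ and }k\ge1.
\end{equation}

\paragraph{The strategy.}
The learner carries a label, which is either an integer $k\ge1$ or a symbol $[i]$ with $i\le N$. For $k\ge0$, let $h_k=\theta_k\lambda_k^{-1}-c_*m_{k+1}$. By \eqref{eq:rec}, $h_0R=-\bar q$. Each label has a potential:
\begin{align*}
\Phi_k(x)&=\theta_k\|x-z\|+(1-\theta_k)\bar D(x)+h_kR,\\
\Phi_{[i]}(x)&=\theta_0\|x-z\|+(1-\theta_0)D_i(x)+\frac{q_i-\bar q}{\theta_0}-q_i.
\end{align*}
We have $q_i,R\in[0,2]$, $|h_k|\le2$ and $\theta_0\ge0.3$. Hence every potential differs from $\|x\|$ by at most $10$.

The learner starts at $0$ with label $1$. Suppose it is at $x$ before round $t$. Let $k$ be its label if the label is an integer, and let $k=0$ otherwise. Its options are the point $v_t$ with label $k+1$, and any point in the support of some $Y_{t,i}$ with label $[i]$. It takes the option that minimizes the distance moved plus the new potential.

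\paragraph{Amortized cost.}
Write $v=v_t$ and $Y_i=Y_{t,i}$. By \eqref{eq:type}, $\E\|Y_i-y\|\le D_i(y)+\delta$ for all $y$. Also
\[
\E D_i(Y_i)\le\sqrt{(r_i+\delta)^2+r_i^2}\le\sqrt2\,r_i+\delta.
\]
Therefore
\begin{equation}\label{eq:jump}
\E\big[\|Y_i-x\|+\Phi_{[i]}(Y_i)\big]\le D_i(x)+\frac{q_i-\bar q}{\theta_0}+2\delta.
\end{equation}

The chosen option is no worse than the following random one. With probability $\theta_k$, move to $v$. Otherwise move to $Y_i$, where $i$ is kept if the current label is $[i]$, and is drawn from $p$ if the label is an integer. Use $\|v-x\|\le\|x-z\|+\|v-z\|$ and \eqref{eq:jump}, and subtract the current potential. All terms that involve $x$ cancel.

For an integer label, the terms $q_i-\bar q$ average to zero. For a label $[i]$, the remaining constant is
\[
(1-\theta_0)\frac{q_i-\bar q}{\theta_0}-\frac{q_i-\bar q}{\theta_0}+q_i=\bar q=-h_0R.
\]
In both cases, the distance moved plus the change in potential is at most $G_k+2\delta$, where
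\begin{align*}
G_k&=\theta_k\big(\|v-z\|+\Phi_{k+1}(v)\big)-h_kR\\
&=A_k\|v-z\|+\Gamma_k\bar D(v)+(\theta_kh_{k+1}-h_k)R,
\end{align*}
with $A_k=\theta_k(1+\theta_{k+1})$ and $\Gamma_k=\theta_k(1-\theta_{k+1})<c_*$.

Equation \eqref{eq:theta} says that $A_k=(c_*-\Gamma_k)\sigma_{k+1}$. Together with \eqref{eq:rec}, this gives
\begin{align*}
\theta_kh_{k+1}-h_k&=\theta_k\big(\theta_{k+1}\lambda_{k+1}^{-1}-\lambda_{k+1}\big)+c_*m_{k+1}\\
&=(c_*-\Gamma_k)m_{k+1}-A_ks_{k+1}=\frac{c_*-\Gamma_k}{m_{k+1}}.
\end{align*}
By \eqref{eq:tangent},
\[
G_k=\Gamma_k\bar D(v)+(c_*-\Gamma_k)\Big(\sigma_{k+1}\|v-z\|+\frac{R}{m_{k+1}}\Big)\le c_*\bar D(v).
\]
Sum over the rounds. The initial potential is at most $10$ and the final one is at least $\|y_T\|-10$, which proves the lemma.

\section{Proof of Lemma~\ref{lem:geo}}
The claim is immediate if $v=0$, and follows from the Cauchy--Schwarz inequality if $a=0$. Otherwise, let $s=\|v\|$ and scale so that $s^2+\rho^2=1$. With the norms fixed, the right side is concave in $\langle v^\circ,a^\circ\rangle$, so we may assume that this inner product is $\pm1$.

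Write $\langle v^\circ,a\rangle=\rho\sin2\chi$ and $r=\rho\cos2\chi$ with $|\chi|\le\pi/4$. Put $x=\sin\chi$, $P=2s\rho\le1$ and $P_0=2AB$. Then $\rho-r=2\rho x^2$, and the claim becomes
\[
\sqrt{1-P\sin2\chi}+\sqrt{PP_0}\,x\ge As+B\rho-\tfrac43B\rho x^2.
\]
We have $1-\cos\chi=x^2/(1+\cos\chi)\le0.6x^2$. By concavity of the square root,
\[
\sqrt{1-P\sin2\chi}\ge1-P+P(\cos\chi-x)\ge1-Px-0.6Px^2.
\]
It therefore suffices to show that $F=G-\Delta|x|+Cx^2$ is nonnegative for $|x|\le1/\sqrt2$, where
\[
G=1-As-B\rho,\qquad \Delta=\big|\sqrt{PP_0}-P\big|,\qquad C=\rho\big(\tfrac43B-\tfrac65s\big).
\]
Let $U=Bs-A\rho$ and $V=As-B\rho$. Direct expansion gives
\[
U^2=G(2-G)\le2G,\qquad UV=AB-s\rho,\qquad \Delta=|UV|\,\frac{2\sqrt P}{\sqrt P+\sqrt{P_0}}.
\]
The range of $A$ implies $0.784\le B\le0.848$ and $0.89\le P_0\le0.974$.

\emph{Case 1: $s\le B$.} Then $\rho\ge A$, so $0\le-V\le B\rho$ and $0.53V^2\le0.45\rho(B\rho-As)$. By the Cauchy--Schwarz inequality,
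\begin{align*}
C-0.53V^2&\ge\rho\big(\tfrac43B-(1.2-0.45A)s-0.45B\rho\big)\\
&\ge\rho\big(\tfrac43B-\sqrt{1.6425-1.08A}\big)\ge\rho\,(1.045-1.035)\ge0.
\end{align*}
Since $(2/(1+\sqrt{0.89}))^2\le1.06$, we get $\Delta^2\le2.12\,GV^2\le4GC$. As $G,C\ge0$, it follows that $F\ge0$.

In the remaining cases $s>B$, so $\rho<A$ and $U,V>0$. Then $P<P_0$ and $\Delta\le UV$.

\emph{Case 2: $B<s\le10B/9$.} Here $C\ge0$ and $\rho\ge0.33$. Thus
\[
F\ge\frac{U^2}2-\frac{UV}{\sqrt2}=\frac U2\big((B-\sqrt2A)s+(\sqrt2B-A)\rho\big)\ge\frac U2(-0.1+0.48\cdot0.33)\ge0.
\]

\emph{Case 3: $s>10B/9$.} Here $C\le0$, so
\begin{align*}
F&\ge G-\frac{AB-s\rho}{\sqrt2}+\frac C2=1-\frac{AB}{\sqrt2}-As-\frac{B\rho}3+\Big(\frac1{\sqrt2}-\frac35\Big)s\rho\\
&\ge1-\frac{AB}{\sqrt2}-As-0.215B\rho\ge1-0.345-\sqrt{0.62^2+0.183^2}>0.
\end{align*}

\section{Proof of Lemma~\ref{lem:prox}}
By polyhedrality, a minimizing sequence for \eqref{eq:prox} has bounded first moments. So a subsequence converges weakly to a probability measure on $\X$ with a finite first moment. The map $\Psi$ is continuous and $\|\Psi(y)\|=\sqrt{\|y\|}$, so it is uniformly integrable along the subsequence, and the means $z_\mu$ converge weakly to the mean of the limit. Both terms of \eqref{eq:prox} are lower semicontinuous under this convergence. Hence the limit is a minimizer.

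Mix $\mu_t$ with a small multiple of the point mass at $u_t$. First-order optimality gives
\[
f_t(u_t)-H_t+2\langle z_t-z_{t-1},\Psi(u_t)-z_t\rangle\ge0.
\]
The last term equals $\phi_{t-1}(u_t)-\phi_t(u_t)-M_t$. Since $\phi_{t-1}$ is $1$-Lipschitz,
\[
H_t+M_t+\phi_t(u_t)\le f_t(u_t)+\|u_t-u_{t-1}\|+\phi_{t-1}(u_{t-1}).
\]
Summing over $t$, with $\phi_0(u_0)=0$ and $\phi_T\ge0$, completes the proof.

\end{document}
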